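# What Is the Fredholm Constraint Worth? Sampling Rates of $\ell_1$-Analysis and $\ell_1$-Synthesis on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected graph, the cosparse analysis model of the Laplacian $L$ is, up to constant signals, the sparse synthesis model of $L^\dagger$ with one additional linear constraint. We ask how many noiseless Gaussian measurements this constraint saves in $\ell_1$-recovery, for unweighted graphs with $N$ vertices and signals with $2\le k\le N/4$ knots. The saving can be exponential. On a lollipop graph, a two-knot signal needs $O(\log N)$ measurements with the constraint and at least $N/2-o(N)$ without it. On suitable graphs of bounded degree the two rates are $O(\log N)$ and $\Theta(N^{3/4})$, and the exponent is optimal. In contrast, on circulant graphs of bounded bandwidth the two rates agree up to a constant factor for every signal. On any graph of bounded degree, their worst-case values also agree up to a constant factor. For every vertex-transitive graph of bounded degree we determine this worst-case rate, including its logarithmic factors, from the growth of balls.

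## 1. Introduction

A signal on a graph can be called sparse in two ways. In the *cosparse analysis* model, $Lx$ has few non-zero entries, whose positions are the *knots* of $x$. In the *sparse synthesis* model, $x$ is a combination of few columns of the pseudoinverse $L^\dagger$. Kotzagiannidis and Davies [1] identified the exact relation between the two. On a connected graph, the knots of $x$ lie in $T$ if and only if
$$x=L^\dagger c+z\mathbf 1,\qquad z\in\mathbb R,\qquad \operatorname{supp}c\subset T,\qquad \mathbf 1^Tc=0 .$$
The last condition comes from the Fredholm Alternative, and we call it the *Fredholm constraint*. On banded circulant graphs it turns perturbed piecewise quadratic signals into perturbed piecewise linear ones.

A count of dimensions makes this constraint look negligible. The uniqueness thresholds in [1] are $2k-1$ measurements for analysis and $2k$ for synthesis, on every connected graph. These thresholds, however, do not refer to an algorithm. We ask how many measurements the constraint saves when the signal is recovered by $\ell_1$-minimization, and how the answer depends on the graph.

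**Contributions.** Let $\delta_A(x)$ and $\delta_S(x)$ be the numbers of Gaussian measurements at which the analysis and synthesis programs begin to recover $x$. For connected unweighted graphs and $2\le k\le N/4$, we prove the following.

1. There are two-knot signals with $\delta_A=O(\log N)$ and $\delta_S\ge N/2-3N^{2/3}$. With maximum degree four, one can have $\delta_A=O(\log N)$ and $\delta_S\asymp N^{3/4}$. No two-knot signal on a graph of bounded degree needs a larger order (Thm. 3.2, Prop. 3.1).
2. On graphs of bounded degree, the worst-case rates of the two programs have the same order (Thm. 3.1). If the graph is also vertex-transitive, with $V(r)$ vertices in a ball of radius $r$, this order is (Thm. 4.1)
$$k\log\frac{eN}{k}+k\Bigg(\sum_{1\le r\le (N/k)^{1/4}}\frac{r}{\sqrt{V(r)}}\Bigg)^2 .$$
3. On circulant graphs of bounded degree, every $k$-knot signal satisfies $\delta_A\le\delta_S\lesssim\delta_A+k\log^2(eN/k)$. For bounded bandwidth, $\delta_S\asymp\delta_A$ (Thm. 4.2).

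**Related Work.** The comparison of analysis and synthesis priors goes back to [2, 3], and analysis is treated algorithmically as constrained synthesis in [4]. Gaussian phase transitions are located by the statistical dimension of a descent cone [5]. General upper bounds on this quantity are given in [6] for analysis and in [7] for synthesis. We know of no earlier result that separates the two programs for $L$ and $L^\dagger$, or that compares them signal by signal.

The closest rates concern total variation. Cai and Xu [8] placed its one-dimensional worst-case rate between the orders $\sqrt{kN}$ and $\sqrt{kN}\log N$, and our Thm. 3.1 adapts their reduction to a Gaussian width. Rates of order $k\,\mathrm{polylog}\,N$ hold on higher-dimensional grids [8, 9] and for separated jumps [10]. Failure of basis pursuit under ill-conditioned Gaussian designs is studied in [11]. The penalty $\|Lx\|_1$ is used for denoising in [12], and dimension four is critical for a related second-order penalty on lattices [13]. Thm. 4.1 needs no lattice structure and loses no logarithm.

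Our proofs use the growth theorem of Tessera and Tointon [14], a finite-range decomposition in the manner of Bauerschmidt [15], and a spectral estimate of Lyons and Oveis Gharan [16]. The use of small-ball probabilities is in the spirit of Kuelbs and Li [17]. The extra logarithm in dimension four reflects the maximum of the membrane model [18, 19]. The smooth truncation of non-negative functions in Appendix C is an idea of Maz'ya [20].

Sect. 2 collects the tools. Sect. 3 treats general graphs, Sect. 4 treats vertex-transitive and circulant graphs, and Sect. 5 concludes. Longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Graphs are finite, simple, unweighted and connected, with $N$ vertices, maximum degree $\Delta$ and graph distance $d(a,a')$. The spectrum of $L$ lies in $[0,2\Delta]$, and $\|Lv\|_p\le2\Delta\|v\|_p$ for $p=1,2$. We write $\|\cdot\|$ for the Euclidean norm, $e_a$ for the canonical basis vectors and $g$ for a standard Gaussian vector in $\mathbb R^N$. Unless stated otherwise, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\Delta$.

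### 2.2 Vertex-Transitive and Circulant Graphs

The circulant graph with generating set $S\subset\{1,\dots,\lfloor N/2\rfloor\}$ joins $a\in\mathbb Z_N$ to $a\pm s$ for $s\in S$. Its bandwidth is $\max S$.

On a vertex-transitive graph, $V(r)$ denotes the size of a closed ball of real radius $r$. We use the following case of [14, Cor. 1.5]: *there is an absolute $C_0\ge1$ such that, if $V(n)\le n^5/C_0$ for an integer $n\ge C_0$, then $V(n')\le C_0(n'/n)^4V(n)$ for all integers $n'\ge n$.*

Let $\rho$ be the least such $n$, which exists because the graph is finite. Then
$$V(r)\gtrsim r^5\quad(0<r\le\rho),\qquad V(R)\lesssim (R/r)^4V(r)\quad(\rho\le r\le R).\tag{1}$$
The first bound follows from minimality. For the second, the cited result gives $V(n)\le n^4\rho\le n^5/C_0$ for all integers $n\ge C_0\rho$, so it applies at each of them. For $\rho\le r\le C_0\rho+1$ we apply it at $\rho$. Since $V(\rho)\le\rho^5$, the two bounds also give
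$$V(R)\lesssim(R/r)^5V(r)\qquad(0<r\le R,\ R\ge\rho).\tag{2}$$

### 2.3 Gaussian Tools

The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^N$ with polar $\mathcal C^\circ$ is
$$\delta(\mathcal C)=\mathbb E\Big(\sup_{v\in\mathcal C,\,\|v\|\le1}\langle g,v\rangle\Big)^2=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)=N-\mathbb E\operatorname{dist}^2(g,\mathcal C).$$
For the cone of non-decreasing sequences in $\mathbb R^n$ it equals $\sum_{j\le n}1/j$ [5].

Let $M$ be an $m\times N$ standard Gaussian matrix. Besides Gaussian concentration and the inequalities of Dudley and Sudakov–Fernique [21], we use three results.

* **Phase transition** [5, Thm. 7.1]. Put $p=4\exp\big(-\xi^2/(8\delta(\mathcal C)+8\xi)\big)$ for $\xi>0$. The probability that $\mathcal C\cap\ker M=\{0\}$ is at least $1-p$ if $m\ge\delta(\mathcal C)+\xi$, and at most $p$ if $m\le\delta(\mathcal C)-\xi$.
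* **Escape through a mesh** [22]. If $U$ is a subset of the unit sphere and $\sqrt{m-1}>\mathbb E\sup_{v\in U}\langle g,v\rangle+\xi$, then $\ker M$ misses $U$ with probability at least $1-e^{-\xi^2/2}$.
* **Gaussian correlation** [23]. For origin-symmetric closed convex sets $E_i$, we have $\mathbb P(g\in\bigcap_iE_i)\ge\prod_i\mathbb P(g\in E_i)$.

Define
$$\mathcal K_t=\{v:\|v\|\le1,\ \|Lv\|_1\le t\},\qquad W(t)=\mathbb E\sup_{v\in\mathcal K_t}\langle g,v\rangle .$$
The function $W$ is non-decreasing, and $W(At)\le AW(t)$ for $A\ge1$. Also $W\ge\sqrt{2/\pi}$, since $\mathcal K_t$ contains the constant unit vectors.

**Lemma 2.1.** *Let $P$ be a matrix with $\|LP\|_{\rm op}\le1$ and $\mathbb P(\|Pg\|_\infty\le H)\ge e^{-n}$. Put $\varepsilon=\|I-LP\|_F+\sqrt{2n+1}$. Then there is $u=u(g)$ with $\|u\|_\infty\le H$ and $\mathbb E\|g-Lu\|^2\le\varepsilon^2$. The existence of such a $u$ implies $W(t)\le\varepsilon+tH$.*

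*Proof.* Let $g'$ be the projection of $g$ onto $\{v:\|Pv\|_\infty\le H\}$, and let $Z=\|g-g'\|$. This is a 1-Lipschitz function of $g$. Hence $\operatorname{Var}Z\le1$ and $e^{-n}\le\mathbb P(Z=0)\le e^{-(\mathbb EZ)^2/2}$, so $\mathbb EZ^2\le2n+1$. Take $u=Pg'$, for which $g-Lu=(I-LP)g+LP(g-g')$. The last claim follows from $\langle g,v\rangle=\langle g-Lu,v\rangle+\langle u,Lv\rangle$. ∎

## 3. (Co)sparse Recovery on Graphs

### 3.1 Problem Statement and Context

Given $y=Mx$, consider
$$\min_{c,z}\|c\|_1\quad\text{subject to}\quad M(L^\dagger c+z\mathbf 1)=y ,$$
with output $L^\dagger c+z\mathbf 1$. This is the *synthesis program*. Adding the constraint $\mathbf 1^Tc=0$ gives the *analysis program*. Equivalently, the two programs minimize
$$f_S(x')=\min_{\beta\in\mathbb R}\|Lx'+\beta\mathbf 1\|_1\qquad\text{and}\qquad f_A(x')=\|Lx'\|_1$$
subject to $Mx'=y$. A program *recovers* $x$ if $x$ is its unique minimizer. This happens exactly when $\ker M$ meets the descent cone of the objective at $x$ only in $0$. We denote these cones by $\mathcal C_S,\mathcal C_A$ and their statistical dimensions by $\delta_S(x),\delta_A(x)$. By Sect. 2.3, these numbers are the sampling rates.

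Let $\mathcal X_k=\{x:\|Lx\|_0\le k\}$. We assume $2\le k\le N/4$ throughout. For $x\in\mathcal X_k$, put $T_\pm=\{a:\pm(Lx)_a>0\}$, $T=T_+\cup T_-$ and
$$\partial(h)=\sum_{a\in T_+}h_a-\sum_{a\in T_-}h_a+\sum_{a\notin T}|h_a| .$$
This is the directional derivative of the $\ell_1$-norm at $Lx$. It is sublinear and at most $\|h\|_1$. The entries of $Lx$ have median zero, so $f_S(x)=f_A(x)$ and
$$\mathcal C_A=\{v:\partial(Lv)\le0\}\ \subset\ \mathcal C_S=\{v:\partial(Lv+\beta\mathbf 1)\le0\text{ for some }\beta\}.$$
In particular $\delta_A\le\delta_S$.

For non-constant $x$, both $T_+$ and $T_-$ are non-empty, and we define the cone of *certificates*
$$\mathcal Q=\{u:\ u=\|u\|_\infty\text{ on }T_+,\ \ u=-\|u\|_\infty\text{ on }T_-\}.$$
It is a polyhedral convex cone on which $\|\cdot\|_\infty$ is additive. Since $\partial(h)=\max\{\langle u,h\rangle:u\in\mathcal Q,\ \|u\|_\infty=1\}$, we have
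$$\mathcal C_A^\circ=L\mathcal Q,\qquad \mathcal C_S^\circ\supset L(\mathcal Q\cap\mathbf 1^\perp).\tag{3}$$

**Remark 3.1.** The free constant $z$ has no bearing on the comparison. If $x\perp\mathbf 1$ and we fix $z=0$, the descent cone becomes $\mathcal C_S\cap\mathbf 1^\perp$, whose statistical dimension is $\delta_S-1$.

### 3.2 The Worst-Case Rate

**Theorem 3.1.** *On every graph,*
$$\sup_{x\in\mathcal X_k}\delta_A(x)\asymp\sup_{x\in\mathcal X_k}\delta_S(x)\asymp W(\sqrt k)^2 .$$
*If $m\ge CW(\sqrt k)^2$, then with probability at least $1-e^{-m/8}$ both programs recover all $x\in\mathcal X_k$.*

*Proof.* Let $v\in\mathcal C_S$, and let $h=Lv+\beta\mathbf 1$ satisfy $\partial(h)\le0$. Since $N|\beta|=|\mathbf 1^Th|\le\|h\|_1$,
$$\|h\|_1\le2\|h_T\|_1\le2\sqrt k\,\|Lv\|+2k|\beta|\le4\Delta\sqrt k\,\|v\|+\tfrac12\|h\|_1 .$$
Thus $\|Lv\|_1\le2\|h\|_1\le16\Delta\sqrt k\|v\|$. The unit vectors of all these cones therefore lie in $\mathcal K_{16\Delta\sqrt k}$. This gives $\delta_S\le W(16\Delta\sqrt k)^2+1$, and escape through a mesh gives uniform recovery.

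Conversely, choose greedily $s=\min\{\lfloor k/2\rfloor,\lceil N/(\Delta^2+1)\rceil\}\asymp k$ vertices $a_i$ at mutual distance at least 3, and a neighbour $a_i'$ of each. Put
$$x=L^\dagger\sum_i(e_{a_i}-e_{a_i'}),\qquad r=-s^{-1/2}\sum_ie_{a_i}.$$
The closed neighbourhood of $a_i$ contributes $\big(-\deg a_i-1+(\deg a_i-1)\big)/\sqrt s$ to $\partial(Lr)$. Hence $\partial(Lr)=-2\sqrt s$, and $r+\mathcal K_{2\sqrt s}\subset\mathcal C_A$. This set lies in the ball of radius 2, so $\delta_A(x)\ge W(2\sqrt s)^2/4$. ∎

**Proposition 3.1.** *On every graph, $W(\sqrt k)^2\lesssim k^{1/4}N^{3/4}$. Hence $\delta_S(x)\lesssim k^{1/4}N^{3/4}$ for all $x\in\mathcal X_k$.*

*Proof.* See Appendix A.

### 3.3 An Exponential Gap

For an individual signal, the two rates can be far apart. A *lollipop graph* is a complete graph with a path attached to one vertex.

**Theorem 3.2.** *For all sufficiently large $N$, the following hold with absolute constants.*

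*(i) There are a lollipop graph on $N$ vertices and a two-knot signal with*
$$\delta_A(x)\lesssim\log N,\qquad\delta_S(x)\ge N/2-3N^{2/3}.$$
*(ii) There are a graph on $N$ vertices of maximum degree four and a two-knot signal with*
$$\delta_A(x)\lesssim\log N,\qquad\delta_S(x)\asymp N^{3/4}.$$

*Proof.* Let $G_0$ be a graph with $n_0$ vertices, Laplacian $L_0$, maximum degree $\Delta_0$ and least non-zero Laplacian eigenvalue $\gamma$. Choose vertices $i,o$ of $G_0$. Attach a path $p_1,\dots,p_n$ by an edge from $o$ to $p_1$, where $2\le n<n_0$ and $N=n_0+n$. The signal is
$$x=L^\dagger(e_i-e_{p_n}).$$
Write $g=g_0+g_P$ for the parts of $g$ on $G_0$ and on the path.

*Analysis.* On $G_0$, put $u=L_0^\dagger g_0$ and $\tau=\|L_0^\dagger g_0\|_\infty$. Then $\mathbb E\tau^2\lesssim\gamma^{-2}\log N$. Extend $u$ to the path by
$$u(p_1)=u(o),\qquad u(p_{j-1})-u(p_j)=s_j\ge0\quad(2\le j\le n),$$
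and set $s_1=s_{n+1}=0$. On $G_0$, the vector $Lu$ equals $g_0$ minus its mean over $G_0$. On the path, $(Lu)(p_j)=s_{j+1}-s_j$.

As the $s_j$ vary, these differences fill the polar of the cone of non-decreasing sequences. The best choice therefore gives
$$\mathbb E\|g-Lu\|^2=1+\sum_{j\le n}1/j .$$
The vector $u+2\tau(e_i-e_{p_n})$ attains its maximum at $i$ and its minimum at $p_n$. After subtracting a constant, it lies in $\mathcal Q$. Since $\|L(e_i-e_{p_n})\|\lesssim\Delta_0$ and $\gamma\le2\Delta_0$, (3) yields
$$\delta_A(x)\lesssim(\Delta_0/\gamma)^2\log N .\tag{4}$$

*Synthesis.* Let $r=-L_0^\dagger e_i$ on $G_0$, extended to the path by the constant $r(o)$. Then $Lr-\mathbf 1/n_0$ equals $-e_i$ on $G_0$ and $-1/n_0$ on the path. Thus $\partial(Lr-\mathbf 1/n_0)=-1+n/n_0$, and sublinearity gives
$$v+\frac{n_0}{n_0-n}\|Lv\|_1\,r\in\mathcal C_S\qquad\text{for every }v .\tag{5}$$

(i) Take $G_0$ complete, $o\ne i$ and $n=\lfloor N/2-N^{2/3}\rfloor$. Here $\gamma=n_0$, so (4) gives the bound on $\delta_A$. Up to an additive constant, which does not affect membership in $\mathcal C_S$, we have $r=-e_i/n_0$. Apply (5) to $v=g_P$, and note that $\|Lg_P\|_1\le4\|g_P\|_1$. By the independence of $g_0$ and $g_P$,
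$$N-\delta_S(x)\le\mathbb E\Big\|g_0+\frac{\|Lg_P\|_1}{n_0-n}e_i\Big\|^2\le n_0+\frac{16n^2}{(n_0-n)^2}\le n_0+N^{2/3}.$$
Hence $\delta_S(x)\ge n-N^{2/3}\ge N/2-3N^{2/3}$.

(ii) Take an even $n_0\in[2N/3,3N/4]$ and a cubic expander $G_0$, so that $\gamma\gtrsim1$ [24]. Again (4) bounds $\delta_A$. Choose $o$ to minimize $|r|$ over $G_0$. Then $\|r\|^2\le(1+n/n_0)\gamma^{-2}\lesssim1$. Since $n/n_0\le1/2$, we have $r+\mathcal K_{1/2}\subset\mathcal C_S$, and so $\delta_S\gtrsim W(1/2)^2$.

The principal submatrix of $L$ on $p_1,\dots,p_{n-1}$ has eigenvalues $4\sin^2(\pi j/2n)\le(\pi j/n)^2$ for $1\le j<n$. By interlacing, $L$ has $\gtrsim N^{3/4}$ eigenvalues below $1/(2\sqrt N)$. The unit ball of the span of their eigenvectors lies in $\mathcal K_{1/2}$, so $W(1/2)^2\gtrsim N^{3/4}$. Prop. 3.1 gives the matching upper bound. ∎

**Remark 3.2.** In case (i), the phase transition shows that analysis recovers $x$ from $O(\log N)$ measurements with probability at least $1-1/N$. For any $m\le N/2-4N^{2/3}$, synthesis fails with probability at least $1-4e^{-N^{1/3}/16}$. The two linear programs differ by one equation. Without that equation, the program can reduce the coefficient at $i$ and spend the saved $\ell_1$-norm on an arbitrary perturbation of the path.

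## 4. (Co)sparse Recovery on Vertex-Transitive and Circulant Graphs

### 4.1 A Decomposition of the Green's Function

Let the graph be vertex-transitive, and let $j_0$ be the least integer $j\ge0$ with $2^j\ge\rho$. Put
$$V_j=\begin{cases}2^{5j},&j<j_0,\\ V(2^j),&j\ge j_0,\end{cases}\qquad\sigma_j=\frac{4^j}{\sqrt{V_j}} .$$
By (1),
$$\sum_{j\le j_0}\sigma_j\lesssim1,\qquad\sigma_i\lesssim\sigma_j\quad(j_0\le i\le j).\tag{6}$$
Write $\lambda\in[0,2\Delta]$ as $\lambda=2\Delta\sin^2(\theta/2)$, and define
$$F_j(\lambda)=\Big(\frac{\sin(2^j\theta/2)}{2^j\sin(\theta/2)}\Big)^2,\qquad q_j=\frac{F_j^2-F_{j+1}^2}{\lambda},\qquad q_I=\sum_{j\in I}q_j .$$
The normalized Fejér kernel $F_j$ is a polynomial in $\lambda$ of degree $2^j-1$. It takes values in $[0,1]$, with $F_j(0)=1$ and $F_0\equiv1$. Hence $q_j$ is a polynomial of degree less than $4\cdot2^j$, and $\lambda\sum_{j<J}q_j=1-F_J^2$. The vector $q_j(L)e_a$ is the part of the Green's function at scale $2^j$. It is supported within distance $4\cdot2^j$ of $a$.

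**Lemma 4.1.** *Each $q_j$ is non-negative on $[0,2\Delta]$. For all vertices $a,a'$ and finite index sets $I$:*

*(i) $\|F_j(L)^2e_a\|^2\lesssim1/V_j$;*

*(ii) $\|q_I(L)e_a\|^2\lesssim\sum_{j\in I}\sigma_j^2$;*

*(iii) $\|q_j(L)(e_a-e_{a'})\|\lesssim2^{-j}\sigma_j\,d(a,a')$;*

*(iv) if $j\ge j_0$, then $\|F_j(L)^2e_a\|_1\lesssim1$ and $\|q_j(L)e_a\|\gtrsim\sigma_j$.*

**Proposition 4.1.** *For every integer $J\ge0$ there is $u=u(g)$ with*
$$\mathbb E\|g-Lu\|^2\lesssim k+\frac N{V_J},\qquad\|u\|_\infty\lesssim\sqrt{\log(eN/k)}+\sum_{j\le J}\sigma_j .$$

*Proofs.* See Appendix B.

### 4.2 The Worst-Case Rate and Volume Growth

**Theorem 4.1.** *On every vertex-transitive graph of degree $\Delta$, and for $2\le k\le N/4$,*
$$\sup_{x\in\mathcal X_k}\delta_A(x)\asymp\sup_{x\in\mathcal X_k}\delta_S(x)\asymp k\log\frac{eN}k+k\Bigg(\sum_{r=1}^{\lfloor(N/k)^{1/4}\rfloor}\frac r{\sqrt{V(r)}}\Bigg)^2 .$$

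*Proof.* See Appendix B.

The torus $\mathbb Z_n^D$ has $V(r)\asymp\min(r,n)^D$ for $r\ge1$. So does the circulant graph with $N=n^D$ and $S=\{1,n,\dots,n^{D-1}\}$. For both, the theorem gives the following rates.

| $D$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|
| Rate | $k^{1/4}N^{3/4}$ | $k^{1/2}N^{1/2}$ | $k^{3/4}N^{1/4}$ | $k\log^2(eN/k)$ | $k\log(eN/k)$ |

**Remark 4.1.** Circulant graphs of bounded bandwidth have the rate for $D=1$. By Prop. 3.1, this is the largest order among graphs of bounded degree. For $k=2$, the signal constructed in Thm. 3.1 is a column of the pseudoinverse of the incidence matrix, the elementary spline of [1]. On the cycle it is a sawtooth. Three generic measurements determine it within $\mathcal X_2$, while either program needs order $N^{3/4}$.

### 4.3 Individual Signals on Circulant Graphs

**Theorem 4.2.** *On a circulant graph of degree $\Delta$, every signal with exactly $k$ knots, $2\le k\le N/4$, satisfies*
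$$k-1\le\delta_A(x)\le\delta_S(x)\lesssim\delta_A(x)+k\log^2(eN/k).$$
*Moreover, $\delta_S(x)\le C'\delta_A(x)$, where $C'$ depends only on the bandwidth.*

*Proof.* See Appendix C.

Thus, for bounded bandwidth, the reduction in polynomial degree found in [1] saves at most a constant factor in measurements.

## 5. Conclusion

The Fredholm constraint removes one dimension from each subspace of the model, yet it can reduce the cost of convex recovery from linear to logarithmic. Whether it does so depends on the graph and on the signal. On circulant graphs of bounded degree, it saves at most a factor of order $\log^2N$. On any graph of bounded degree, it leaves the order of the worst-case rate unchanged, and in the vertex-transitive case that order is determined by volume growth.

We have not determined whether the constant $1/2$ in Thm. 3.2(i) is optimal, whether the logarithms in Thm. 4.2 are needed, or whether that theorem extends to all vertex-transitive graphs.

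## Appendix A

*Proof of Proposition 3.1.* Let $\ell=\lceil(N/k)^{1/4}\rceil$ and $P=(L+\ell^{-2}I)^{-1}$. For every vector $c$,
$$\|Pc\|^2\le\ell^2c^TPc=\ell^2\sup_{f\ne0}\frac{\langle c,f\rangle^2}{f^TLf+\ell^{-2}\|f\|^2}.$$
Cauchy–Schwarz along a shortest path gives $(f_a-f_{a'})^2\le d(a,a')f^TLf$. Averaging over $\ell$ vertices $a'$ within distance $\ell$ of $a$ then gives $f_a^2\le2\ell f^TLf+2\|f\|^2/\ell$. Therefore
$$\|Pe_a\|^2\le2\ell^3,\qquad\|P(e_a-e_{a'})\|^2\le\ell^2d(a,a').$$

Cut a walk around a spanning tree into $n\le3N/\ell$ segments of at most $\ell$ vertices each. On each segment, Sudakov–Fernique comparison with $\ell$ times a Brownian motion gives $\mathbb E\max|(Pg)_a|\lesssim\ell^{3/2}$. Markov's inequality and Gaussian correlation give $\mathbb P(\|Pg\|_\infty\le C\ell^{3/2})\ge2^{-n}$.

Finally, $\|LP\|_{\rm op}\le1$ and $\|I-LP\|_F^2=\ell^{-4}\|P\|_F^2\le2N/\ell$. Lemma 2.1 yields $W(\sqrt k)^2\lesssim N/\ell+k\ell^3\lesssim k^{1/4}N^{3/4}$. ∎

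## Appendix B

*Proof of Lemma 4.1.* Let $\nu$ be the empirical distribution of the eigenvalues of $L$. For any function $f$,
$$\|f(L)e_a\|^2=\int f^2d\nu,\qquad\|f(L)(e_a-e_{a'})\|^2\le2\,d(a,a')^2\!\int\lambda f^2d\nu .\tag{7}$$
The identity follows from transitivity. Transitivity also gives $\sum_{a'\sim a}\|f(L)(e_a-e_{a'})\|^2=\frac2N\operatorname{tr}(Lf(L)^2)$, and the triangle inequality along a path gives the second claim.

We next bound $\nu$, following [16]. Let $\Pi$ be the spectral projector of $L$ for $[0,1/(2r^2)]$. By (7), $\Pi_{aa'}\ge\Pi_{aa}/2$ whenever $d(a,a')\le r$. Since $\Pi_{aa}=\sum_{a'}\Pi_{aa'}^2$, it follows that $\nu[0,1/(2r^2)]=\Pi_{aa}\le4/V(r)$.

Put $R=2^j$. By (1) and (2), $\nu[0,s/R^2]\lesssim s^{5/2}/V_j$ for $s\ge1$. As $F_j\le\min\{1,2\Delta/(R^2\lambda)\}$, summation over dyadic $s$ gives
$$\int F_j^3\,d\nu\lesssim1/V_j .\tag{8}$$
This proves (i). From $F_{j+1}=F_j\cos^2(R\theta/2)$ we obtain
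$$q_j=\frac{R^2}{2\Delta}F_j^3\big(1+\cos^2(R\theta/2)\big)\ge0 .$$
For $i\le j$, it follows that $\int q_iq_j\,d\nu\lesssim4^i4^j/V_j=4^{i-j}\sigma_j^2$, and summation proves (ii). Since $\lambda F_j\lesssim R^{-2}$, we also have $\int\lambda q_j^2\,d\nu\lesssim R^2/V_j$, which with (7) proves (iii).

For (iv), apply Cauchy–Schwarz on the supports:
$$\|F_j(L)^2e_a\|_1^2\lesssim\frac{V(2R)}{V(R)},\qquad\frac{R^2}\Delta=q_j(0)=\mathbf 1^Tq_j(L)e_a\le\sqrt{V(4R)}\,\|q_j(L)e_a\| .$$
Both claims now follow from (1). ∎

*Proof of Proposition 4.1.* Take $P=\sum_{j<J}q_j(L)$. Then $LP=I-F_J(L)^2$ has norm at most 1, and $\|I-LP\|_F^2\lesssim N/V_J$. Split $P=P'+P''$ into the terms with $j<j_0$ and those with $j\ge j_0$.

By (6) and Lemma 4.1(ii), the entries of $P'g$ have bounded variance. Hence, for each vertex $a$,
$$\mathbb P\big(|(P'g)_a|\le C\sqrt{\log(eN/k)}\big)\ge1-\frac k{2N}\ge e^{-k/N}.\tag{9}$$

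Suppose that $J>j_0$, as otherwise $P''=0$. We claim that every ball $B$ of radius $2^J$ satisfies
$$\mathbb E\max_{a\in B}|(P''g)_a|\lesssim\sum_{j\le J}\sigma_j .\tag{10}$$
Divide the scales into blocks $I_t=\{j\ge j_0:2^t\le J-j<2^{t+1}\}$, $t\ge0$. For a non-empty block put $A_t=2^{t/2}\sigma_{J-2^t}$. Lemma 4.1 and (6) give
$$\|q_{I_t}(L)e_a\|\lesssim A_t,\qquad\|q_{I_t}(L)(e_a-e_{a'})\|\lesssim A_t\,2^{2^{t+1}-J}d(a,a').$$
By (2) and a packing argument, $B$ is covered by $\lesssim(2^J/r)^5$ balls of radius $r\le2^J$. In the canonical metric of the process $q_{I_t}(L)g$, its covering number at radius $C\epsilon A_t$ is therefore $\lesssim(2^{2^{t+1}}/\epsilon)^5$ for $0<\epsilon\le1$. Dudley's inequality and (6) give
$$\mathbb E\max_{a\in B}|(q_{I_t}(L)g)_a|\lesssim2^{t/2}A_t=2^t\sigma_{J-2^t}\lesssim\sum_{j:\ 2^{t-1}<J-j\le2^t}\sigma_j .$$
Summing over $t$ proves (10).

The graph is covered by $n\lesssim N/V_J$ balls of radius $2^J$. On each of them, the maximum in (10) is at most twice its mean with probability at least $1/2$. By Gaussian correlation, these events and the events (9) hold together with probability at least $2^{-n}e^{-k}$. Lemma 2.1 completes the proof. ∎

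*Proof of Theorem 4.1.* Choose $J$ with $16^J\le N/k<16^{J+1}$. Then
$$N/V_J\asymp k\sigma_J^2 .\tag{11}$$
The sum over $r$ in the theorem has the same order as $\sum_{j\le J}\sigma_j$. Indeed, both are $\gtrsim1$, the scales below $2^{j_0}$ contribute $O(1)$ to each by (1), and the remaining terms can be grouped dyadically. By Thm. 3.1, it suffices to prove
$$\frac{W(\sqrt k)}{\sqrt k}\asymp\sqrt{\log(eN/k)}+\sum_{j\le J}\sigma_j .$$
The upper bound follows from Prop. 4.1, (11) and the last claim of Lemma 2.1.

For the lower bound, all $k$-sparse unit vectors lie in $\mathcal K_{2\Delta\sqrt k}$, so $W(\sqrt k)\gtrsim\sqrt{k\log(eN/k)}$. By (6), we may assume that $J\ge j_0$. Put
$$\Sigma_1=\sum_{j=j_0}^J\sigma_j,\qquad\Sigma_2=\Big(\sum_{j=j_0}^J\sigma_j^2\Big)^{1/2}.$$
It remains to show that $W(\sqrt k)\gtrsim\sqrt k\,\Sigma_1$.

*Step 1: disjoint test functions.* Let $I\subset[j_0,J]$ be an interval of integers with largest element $j$, and let $\psi_a=q_I(L)e_a$. Telescoping and Lemma 4.1(iv) give $\|L\psi_a\|_1\lesssim1$.

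Choose $n\ge N/V(40\cdot2^j)$ centres at mutual distance greater than $40\cdot2^j$. Within distance $16\cdot2^j$ of each centre, choose the vertex $a$ and the sign that maximize $\pm\langle g,\psi_a\rangle$. The chosen functions have disjoint supports, so $v=(\sqrt k/n)\sum\pm\psi_a$ satisfies
$$\|Lv\|_1\lesssim\sqrt k,\qquad\|v\|^2\lesssim\frac kn\sum_{i\in I}\sigma_i^2 .$$
By transitivity, for any vertex $o$,
$$W(\sqrt k)\gtrsim\sqrt k\ \mathbb E\max_{d(o,a)\le16\cdot2^j}|\langle g,\psi_a\rangle|\qquad\text{if}\quad\frac N{V(40\cdot2^j)}\gtrsim k\sum_{i\in I}\sigma_i^2 .\tag{12}$$
For $I=\{J\}$, the condition holds by (1) and (11). Lemma 4.1(iv) then gives
$$W(\sqrt k)\gtrsim\sqrt k\,\sigma_J .\tag{13}$$

*Step 2: adding the scales.* Call $j\in[j_0,J]$ *good* if $N/V(40\cdot2^j)\ge1+k\Sigma_2^2$. For good $j$, (12) applies with $I=[j_0,j]$. Also $V(40\cdot2^j)<N$, so a geodesic of length $16\cdot2^j$ starts at $o$.

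Let $I'$ be the set of even or of odd elements of $I$, whichever has the larger sum of $\sigma_i$. For $\omega\in\{0,1\}^{I'}$, let $a_\omega$ be the vertex of the geodesic at distance $12\sum_{i\in I'}\omega_i2^i$ from $o$. If $i$ is the largest index at which $\omega$ and $\omega'$ differ, then $d(a_\omega,a_{\omega'})>8\cdot2^i$. Non-negativity of the $q_l$, disjointness of supports and Lemma 4.1(iv) give
$$\|\psi_{a_\omega}-\psi_{a_{\omega'}}\|^2\ge\|q_{[j_0,i]}(L)(e_{a_\omega}-e_{a_{\omega'}})\|^2=2\int q_{[j_0,i]}^2\,d\nu\gtrsim\sum_{l=j_0}^i\sigma_l^2 .$$

Compare this with the branching random walk $X_\omega=\sum_{l\in I'}\sigma_l\,\xi_{l,(\omega_{l'})_{l'\ge l}}$, where the $\xi$ are independent standard Gaussians. Its increments have variance $2\sum_{l\in I',\,l\le i}\sigma_l^2$. Choosing the digits greedily from the largest index downwards gives $\mathbb E\max X_\omega\ge\pi^{-1/2}\sum_{l\in I'}\sigma_l$. Sudakov–Fernique and (12) now yield
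$$W(\sqrt k)\gtrsim\sqrt k\sum_{l=j_0}^j\sigma_l\qquad\text{for every good }j.\tag{14}$$

*Step 3: the remaining scales.* By (11), $k\Sigma_2^2\gtrsim1$. If $j$ is not good, (1) therefore gives $N/V_j\lesssim k\Sigma_2^2$, and so $\sigma_j\lesssim4^{j-J}\Sigma_2$. These scales contribute $\lesssim\Sigma_2$ to $\Sigma_1$. By (6), $\Sigma_2^2\lesssim\sigma_J\Sigma_1$. Applying (14) to the largest good index, if there is one, we obtain
$$\Sigma_1\lesssim W(\sqrt k)/\sqrt k+\sqrt{\sigma_J\Sigma_1}.$$
Hence $\Sigma_1\lesssim W(\sqrt k)/\sqrt k+\sigma_J$, and (13) finishes the proof. ∎

## Appendix C

Products and compositions of vectors are taken entrywise.

**Lemma C.1.** *On a circulant graph the following hold.*

*(i) $\|L(fh)\|\lesssim\|f\|_\infty\|Lh\|+\|h\|_\infty\|Lf\|$ for all $f,h$.*

*(ii) If $y\ge0$, and $\varphi$ is smooth on $[0,\infty)$ with $|\varphi'|\le1$ and $|\xi\varphi''(\xi)|\lesssim1$, then $\|L\varphi(y)\|\lesssim\|Ly\|$.*

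*Proof.* For $s\in S$, let $L_sf(a)=2f(a)-f(a+s)-f(a-s)$. These operators commute and are positive semi-definite. Their sum is $L$, with weight $1/2$ on $s=N/2$. Thus $\|L_sf\|\le2\|Lf\|$, and it suffices to prove both bounds with $L_s$ on the left. Put
$$m_f(a)=\sup_{n\ge0}\frac1{2n+1}\sum_{|p|\le n}|L_sf(a+ps)|,\qquad\nabla_\pm f(a)=f(a\pm s)-f(a).$$
The Hardy–Littlewood inequality on each cycle $a+s\mathbb Z$ gives $\|m_f\|\lesssim\|Lf\|$.

If $y\ge0$, then for every integer $n\ge1$,
$$0\le y(a\pm ns)\le y(a)+n\nabla_\pm y(a)+2n^2m_y(a).$$
Since $\nabla_+y+\nabla_-y=-L_sy$, we get $|\nabla_\pm y|\le y/n+3nm_y$. Optimizing over $n$ gives
$$|\nabla_\pm y|\lesssim\sqrt{y\,m_y}+m_y .\tag{15}$$

(i) Apply (15) to $f+\|f\|_\infty\mathbf 1$. As $m_f\le4\|f\|_\infty$, this gives $|\nabla_\pm f|^2\lesssim\|f\|_\infty m_f$, and likewise for $h$. Hence $|\nabla_\pm f\,\nabla_\pm h|\lesssim\|f\|_\infty m_h+\|h\|_\infty m_f$. The claim follows from
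$$L_s(fh)=fL_sh+hL_sf-\sum_\pm\nabla_\pm f\,\nabla_\pm h .$$

(ii) Taylor's formula bounds $|L_s\varphi(y)-\varphi'(y)L_sy|$ by a constant times
$$\sum_\pm\min\{|\nabla_\pm y|,\ |\nabla_\pm y|^2/y\},$$
where the second entry is omitted if $y=0$. Here we use the bound on $\varphi''$ when $|\nabla_\pm y|\le y/2$, and the bound on $\varphi'$ otherwise. By (15), the first entry is $\lesssim m_y$ if $y\le m_y$, and the second is $\lesssim m_y$ if $y>m_y$. ∎

The next lemma turns an analysis certificate into one of zero mean.

**Lemma C.2.** *Let $x\in\mathcal X_k$ be a non-constant signal on a circulant graph. Let $u=u(g)$ satisfy $\|u\|_\infty\le H$. Let $0\le\eta\le1$ be a fixed vector with $\eta=1$ on $T$ and $\mathbf 1^T\eta\le N/4$. Then*
$$\delta_S(x)\lesssim\delta_A(x)+\mathbb E\|g-Lu\|^2+H^2\|L\eta\|^2 .$$

*Proof.* Choose $u_\pm\in\mathcal Q$ such that $Lu_\pm$ is the projection of $\pm g$ onto $L\mathcal Q$. Put
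$$\varepsilon=\|g-Lu_+\|+\|g+Lu_-\|+\|g-Lu\| .$$
By (3), it suffices to find $\tilde u\in\mathcal Q\cap\mathbf 1^\perp$ with $\|g-L\tilde u\|\lesssim\varepsilon+H\|L\eta\|$.

Let $w$ be whichever of $u_+$ and $u$ has the smaller supremum norm, and let $\tau=\|w\|_\infty\le H$. If $\tau=0$, take $\tilde u=0$. Otherwise put
$$u_*=5u_++4u_-\in\mathcal Q,\qquad t=\|u_*\|_\infty\ge5\tau,\qquad y_\pm=(t+\tau)\mathbf 1\mp(u_*-w).$$
Then $y_\pm\ge0$, $y_++y_-\ge12\tau$ and $\|Ly_\pm\|\lesssim\varepsilon$. Moreover, $y_\pm\le2\tau$ on $T_\pm$.

*Reducing the amplitude.* Fix a smooth non-increasing $\varphi$ with $|\varphi'|\le1$, with $\varphi(\xi)=4-\xi$ on $[0,2]$, and with $\varphi=0$ on $[6,\infty)$. Put
$$f=\tau\varphi(y_+/\tau)-\tau\varphi(y_-/\tau).$$
At each vertex, at most one of the two terms is non-zero. Thus $\|f\|_\infty\le4\tau$, and Lemma C.1(ii) gives $\|Lf\|\lesssim\varepsilon$.

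Where $y_+\le2\tau$, we have $\tau\le w+f=u_*-t+3\tau\le3\tau$, with equality on the right at $T_+$. The case $y_-\le2\tau$ is symmetric. Elsewhere $|f|\le2\tau$. Hence $w+f\in\mathcal Q$ and $\|w+f\|_\infty=3\tau$.

*Removing the mean.* Put
$$\tilde u=\eta(w+f)+(1-\eta)(w+c)=w+\eta f+c(1-\eta),$$
where the scalar $c$ is chosen so that $\mathbf 1^T\tilde u=0$. Since $\sum_a\eta_a\le\frac13\sum_a(1-\eta_a)$, we have $|c|\le2\tau$, and so $|w+c|\le3\tau$. It follows that $|\tilde u|\le3\tau$, with $\tilde u=\pm3\tau$ on $T_\pm$. Thus $\tilde u\in\mathcal Q$. Finally, Lemma C.1(i) gives $\|g-L\tilde u\|\lesssim\varepsilon+\tau\|L\eta\|$. ∎

*Proof of Theorem 4.2.* The signals with knots in $T$ form a space of dimension $k$, on which $\partial(Lv)$ is linear. Its kernel lies in $\mathcal C_A$, so $\delta_A\ge k-1$.

Let $J$ be the least integer $j\ge j_0$ with $kV(8\cdot2^j)>N/4$. By (1), $N/V_J\lesssim k$. Prop. 4.1 supplies $u$ with
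$$\mathbb E\|g-Lu\|^2\lesssim k,\qquad\|u\|_\infty\le H:=C\Big(\sqrt{\log(eN/k)}+\sum_{j\le J}\sigma_j\Big).$$
We claim that there is a cutoff as in Lemma C.2 with
$$\|L\eta\|^2\lesssim k/(1+\sigma_J)^2 .\tag{16}$$
The indicator of $T$ satisfies $\|L\eta\|^2\lesssim k$. This suffices if $\sigma_J\le1$, and by (6) also if $J=j_0$.

Otherwise put $R=2^J$. The minimality of $J$ gives $kV(4R)\le N/4$. Let $\chi(a)$ be proportional to $(R-d(0,a))_+$, with sum 1. For $s\in S$,
$$\|\chi(\cdot+s)-\chi\|_1\lesssim\frac{V(R+1)}{R\,V(R/2)}\lesssim\frac1R .$$
Take $\eta=\chi*\chi*\mathbf 1_U$, where $U$ is the $2R$-neighbourhood of $T$. Then $0\le\eta\le1$, $\eta=1$ on $T$, and $\|L\eta\|_\infty\lesssim R^{-2}$. Both $\eta$ and $L\eta$ are supported within distance $4R$ of $T$. Hence $\mathbf 1^T\eta\le N/4$ and $\|L\eta\|^2\lesssim kV(4R)/R^4\lesssim k/\sigma_J^2$. This proves (16).

If $J>j_0$, connectedness gives $2^J\le V(4\cdot2^J)\le N/k$. In every case, (6) therefore yields $H\lesssim(1+\sigma_J)\log(eN/k)$. Lemma C.2 and (16) give $\delta_S\lesssim\delta_A+k\log^2(eN/k)$.

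Now let the constants depend on the bandwidth. Then $V(r)\asymp\min(r,N)$ for $r\ge1$. Consequently $\rho\lesssim1$, $2^J\asymp N/k$, and $\sigma_j\asymp2^{3j/2}$ for $j\le J$. It follows that $H\lesssim1+\sigma_J$, and Lemma C.2 gives $\delta_S\lesssim\delta_A+k\lesssim\delta_A$. ∎
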